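# A minimax theorem for acyclic level sets and the exact admissible rate of nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repovš and Semenov proved the minimax equality for separately semicontinuous functions on compacta whose level sets are paraconvex at all scales, with a majorant $\alpha(r)$ of nonconvexity that stays away from $1$ as $r\to0$. We show that it suffices for the level sets to be acyclic and to have, at small scales only, a common nonincreasing majorant with $\int_0(1-\alpha(r))^{-\kappa}dr<\infty$. Here $\kappa=1$ in Banach spaces and $\kappa=1/2$ in Hilbert spaces. Both conditions are exact in their classes of spaces: for each nonincreasing $\alpha$, bounded away from zero, for which the integral diverges, we construct a function with contractible $\alpha$-paraconvex level sets that violates the minimax equality.

*Keywords:* Minimax theorem; Paraconvexity; Acyclic set; Continuous selection; Vietoris mapping; Dini condition

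## 0. Introduction

For a function $f:X\times Y\to\mathbb R$, we call
$$\{y\in Y: f(x_0,y)\le c\}\qquad\text{and}\qquad\{x\in X: f(x,y_0)\ge c\}$$
its *sublevel* and *uplevel* sets. If $X$ and $Y$ are compact and all these sets are closed, then the numbers
$$b=\max_{x\in X}\min_{y\in Y}f(x,y),\qquad a=\min_{y\in Y}\max_{x\in X}f(x,y)$$
exist, and $b\le a$. The theorems of von Neumann [13], Ky Fan [7] and Sion [20] give $a=b$ when the level sets are convex.

Topological substitutes for convexity usually require something in return. One line of work imposes connectedness or contractibility on *intersections* of level sets [8,21,23]. Another allows contractible or acyclic sets, but needs joint continuity of $f$ or openness of a level set in $X\times Y$ [3,5,10]. A third takes one factor to be an interval [17].

Repovš and Semenov [15, Theorem 1.4] avoided these restrictions by means of Michael's paraconvexity [12]. They proved that $a=b$ if $X,Y$ are AR compacta in a Banach space and the level sets are $\alpha$-paraconvex, where all right upper limits of $\alpha$ on $[0,\infty)$ are less than $1$.

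We strengthen their theorem and determine how far it can be taken. In Theorem 1.3, paraconvexity at large scales is replaced by acyclicity. At small scales $\alpha(r)$ may tend to $1$, subject to an integral condition that is weaker in Hilbert spaces than in general. Theorem 1.4 shows that neither integral condition can be relaxed, even on one side only. In particular, contractibility of all level sets does not imply the minimax equality for separately semicontinuous functions on convex compacta.

The closest earlier tool is Semenov's selection theorem [18] (see also [9, Theorem 3.4]), which assumes paraconvexity at all scales and summability of the iterates of a majorant. Inserting it into the argument of [15] gives essentially the sufficiency half of Corollary 1.5(a), and we do not claim that half as new. To our knowledge, the acyclic version, the Hilbert space condition and both necessity statements are new.

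## 1. Preliminaries

We write $D(z,r)$ for an open ball and $O_r(P)$ for the open $r$-neighborhood of a set $P$. For a Banach space $E$, put $\kappa(E)=1/2$ if $E$ is a Hilbert space and $\kappa(E)=1$ otherwise.

**Definition 1.1** (see [15]). The *function of nonconvexity* of a nonempty closed set $P\subset E$ is
$$\alpha_P(r)=\sup\{\operatorname{dist}(q,P)/r:\ z\in E,\ q\in\operatorname{conv}(P\cap D(z,r))\}.$$
The set is *$\alpha$-paraconvex* if $\alpha_P(r)<\alpha(r)$ for all $r>0$.

**Definition 1.2.** A family of nonempty closed subsets of $E$ is a *Dini family* if there are $r_0>0$ and a nonincreasing function $\alpha:(0,r_0]\to[0,1)$ such that every member $P$ satisfies
$$\alpha_P(r)\le\alpha(r),\qquad 0<r\le r_0,\tag{1}$$
and
$$\int_0^{r_0}\frac{dr}{(1-\alpha(r))^{\kappa(E)}}<\infty.\tag{2}$$

A nonempty compact metrizable space is *acyclic* if its reduced rational Čech homology vanishes.

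**Theorem 1.3.** *Let $X$ and $Y$ be nonempty compact subsets of Banach spaces, and let $f:X\times Y\to\mathbb R$. Suppose that:*

(i) *the nonempty sublevel sets of $f$ are acyclic and form a Dini family;*

(ii) *the nonempty uplevel sets of $f$ are acyclic and form a Dini family.*

*Then $\max_X\min_Yf=\min_Y\max_Xf$.*

Under the hypotheses of [15, Theorem 1.4], the level sets are contractible (see [15, Section 1]) and satisfy (1) with a constant $\alpha<1$ for some $r_0$. So that theorem is a special case. Theorem 1.3 also admits level sets excluded there, such as a circular arc longer than a semicircle or a smoothly embedded real projective plane.

**Theorem 1.4.** *Let $\kappa\in\{1/2,1\}$ and $\varepsilon>0$. Let $\alpha:(0,\infty)\to(0,1)$ be nonincreasing, with $\inf\alpha>0$ and $\int_0^1(1-\alpha(r))^{-\kappa}dr=\infty$. Let $E$ be the Euclidean space $\mathbb R^3$ if $\kappa=1/2$, and $E=\mathbb R^3\oplus_\infty C(S^1)$ if $\kappa=1$. Then there are a tetrahedron $X\subset E$, a topological closed disc $Y\subset E$ and a function $f:X\times Y\to[0,1]$ such that:*

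(i) *the nonempty sublevel sets are contractible $\alpha$-paraconvex compacta;*

(ii) *the nonempty uplevel sets are contractible $\varepsilon$-paraconvex compacta;*

(iii) *$\max_X\min_Yf=0$ and $\min_Y\max_Xf=1$.*

Call $\alpha$ a *minimax majorant* for $E$ if $a=b$ for all nonempty compacta $X,Y\subset E$ and all $f$ whose nonempty level sets are $\alpha$-paraconvex.

**Corollary 1.5.** *Let $\alpha:(0,\infty)\to(0,1)$ be nonincreasing, with $\inf\alpha>0$. Then $\alpha$ is a minimax majorant*

(a) *for every Banach space if and only if $\int_0^1\frac{dr}{1-\alpha(r)}<\infty$;*

(b) *for every Hilbert space if and only if $\int_0^1\frac{dr}{\sqrt{1-\alpha(r)}}<\infty$.*

For example, if $\alpha(r)=1-r^p$ near zero, the exact ranges are $0<p<1$ and $0<p<2$, respectively.

We use three classical results. A multivalued mapping $F$ is *lower semicontinuous* (LSC) if $\{z:F(z)\cap U\neq\emptyset\}$ is open for each open $U$. A *Vietoris mapping* is a continuous surjection between compact metrizable spaces with acyclic fibers.

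- Every LSC mapping from a metric space to a Banach space with nonempty closed convex values has a continuous selection (Michael [11]).
- A Vietoris mapping induces isomorphisms in rational Čech homology (Vietoris–Begle [2]). Hence a composition of Vietoris mappings is a Vietoris mapping.
- If $X$ is an acyclic compact metric ANR, $p:\Gamma\to X$ is a Vietoris mapping and $q:\Gamma\to X$ is continuous, then $p(\gamma)=q(\gamma)$ for some $\gamma\in\Gamma$ (Eilenberg–Montgomery [6]).

Finally, if $q=\sum\mu_ip_i$ is a convex combination of points of a ball $D(z,r)$ in a Hilbert space, then
$$\sum\mu_i\|p_i-q\|^2=\sum\mu_i\|p_i-z\|^2-\|q-z\|^2<r^2-\|q-z\|^2.\tag{3}$$

## 2. Three lemmas

In this section we fix $E$, $r_0$ and a nonincreasing $\alpha:(0,r_0]\to[0,1)$. Put
$$e(r)=\frac1{2r}\int_0^r(1-\alpha(t))\,dt,\qquad \Phi(r)=\sqrt2\int_0^re(t)^{-\kappa(E)}dt.$$
The function $e$ is continuous and nondecreasing, and
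$$\tfrac14(1-\alpha(r/2))\le e(r)\le\tfrac12(1-\alpha(r)).$$
So under (2), $\Phi$ is finite and $\Phi(r)\to0$ as $r\to0$.

The first lemma uses Michael's iteration [12]; compare [18] and, for local paraconvexity, [19]. Better Hilbert space estimates for constant $\alpha$ appear in [16]. A square root also arises when nonconvexity is compared with the gradient of the distance function [1,4]. We obtain it by letting each new radius depend on the length of the preceding step.

**Lemma 2.1.** *Let $Z$ be a metric space and $F:Z\to E$ an LSC mapping with nonempty closed values satisfying (1). Let $r\le r_0$, and let $g:Z\to E$ be continuous with $\operatorname{dist}(g(z),F(z))<r$ for all $z$.*

(a) *For each $\delta>0$ there is a continuous $g':Z\to E$ with $\operatorname{dist}(g'(z),F(z))<\delta$ for all $z$.*

(b) *If (2) holds, then $F$ has a continuous selection $s$ with $\|s(z)-g(z)\|\le\Phi(r)$ for all $z$.*

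**Proof.** Starting from $g_1=g$ and $r_1\equiv r$, we construct continuous $g_n:Z\to E$ and $r_n:Z\to(0,r]$ with $\operatorname{dist}(g_n,F)<r_n$ pointwise. The mapping
$$z\mapsto\overline{\operatorname{conv}}\,\bigl(F(z)\cap D(g_n(z),r_n(z))\bigr)$$
is LSC with nonempty values. Let $g_{n+1}$ be a continuous selection of it. Then $h_n=\|g_{n+1}-g_n\|\le r_n$, and
$$\operatorname{dist}(g_{n+1},F)\le\alpha(r_n)r_n<r_n-e(r_n)r_n.$$

If $\kappa(E)=1$, put $r_{n+1}=r_n-e(r_n)r_n$. In a Hilbert space, (3) also gives $\operatorname{dist}(g_{n+1},F)\le(r_n^2-h_n^2)^{1/2}$, which is less than $r_n-h_n^2/(2r_n)$ when $h_n>0$. There we put
$$r_{n+1}=r_n-\max\{e(r_n)r_n,\ h_n^2/(2r_n)\}.$$
The maximum is at least the geometric mean $h_n\sqrt{e(r_n)/2}$. Thus in both cases $r_{n+1}\ge r_n/2$, $\operatorname{dist}(g_{n+1},F)<r_{n+1}$, and
$$h_n\le\sqrt2\,(r_n-r_{n+1})\,e(r_n)^{-\kappa(E)}.$$

As long as $r_n(z)\ge\delta$, it decreases by at least $e(\delta)\delta$ at each step. Hence $r_n\to0$ uniformly, which proves (a). Under (2) we have $h_n\le\Phi(r_n)-\Phi(r_{n+1})$, so $\sum_{n\ge m}h_n\le\Phi(r_m)$. Therefore $g_n$ converges uniformly to the required selection. $\square$

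Part (a) of the next lemma is essentially [15, Lemma 2.1].

**Lemma 2.2.** *Let $P_1\subset P_2\subset\cdots$ be nonempty closed sets satisfying (1), and let $P=\operatorname{Cl}\bigcup_nP_n$.*

(a) *The set $P$ satisfies (1).*

(b) *If (2) holds, then $P$ is a retract of $O_{r_0}(P)$, and hence an ANR.*

(c) *If (2) holds, $P$ is compact and all $P_n$ are acyclic, then $P$ is acyclic.*

**Proof.** (a) For an open ball $D$, each point of $\operatorname{conv}(P\cap D)$ is a limit of points $q_n\in\operatorname{conv}(P_n\cap D)$, and $\operatorname{dist}(q_n,P)\le\operatorname{dist}(q_n,P_n)$.

(b) Apply Lemma 2.1(b) on $Z=O_{r_0}(P)$, with $g(z)=z$, to the LSC mapping equal to $\{z\}$ for $z\in P$ and to $P$ otherwise. Its selection is a retraction $R$.

(c) Choose $r$ with $\Phi(r)<r_0$, and then $n$ with $P\subset O_r(P_n)$. Lemma 2.1(b) gives a continuous $s:P\to P_n$ that moves points by at most $\Phi(r)$. The homotopy $R((1-t)z+ts(z))$ joins $\mathrm{id}_P$ to $s$ within $P$. So the identity of the reduced homology of $P$ factors through zero. $\square$

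To handle acyclic values, we construct a selection after a Vietoris change of the domain. For homological selections defined by chain mappings, see [22]. The construction below takes finitely many steps and needs no restriction on dimension.

**Lemma 2.3.** *Assume (2). Let $Y$ be a compact metric space, $X\subset E$ a compactum, and $F:Y\to X$ an LSC mapping with acyclic compact values satisfying (1). Then there are a Vietoris mapping $p:\Gamma\to Y$ and a continuous $q:\Gamma\to X$ with $q(\gamma)\in F(p(\gamma))$ for all $\gamma\in\Gamma$.*

**Proof.** Let $U=\{(y,z)\in Y\times E:\operatorname{dist}(z,F(y))<r_0\}$. Lemma 2.1(b), with $g(y,z)=z$, gives a continuous $R:U\to X$ with $R(y,z)\in F(y)$.

Choose $\delta>0$ with $2\delta\le r_0$ and $\Phi(2\delta)<r_0$, and a finite set $N$ with $X\subset O_\delta(N)$. Put $S(y)=N\cap O_\delta(F(y))$. By lower semicontinuity, $S(y')\supset S(y)$ for all $y'$ near $y$. Moreover,
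$$S(y)\subset S(y')\quad\Longrightarrow\quad F(y)\subset O_{2\delta}(F(y')).\tag{4}$$
List the distinct values of $S$ as $S_1,\dots,S_m$, in order of nondecreasing cardinality. Then the sets $Y_k=\{y:S(y)\in\{S_1,\dots,S_k\}\}$ are closed.

We construct the required pair of mappings over a closed neighborhood of $Y_k$ by induction on $k$, starting with empty spaces for $k=0$. Suppose that $(\Gamma,p,q)$ is given over a closed neighborhood $Z$ of $Y_{k-1}$. The set $C=Y_k\setminus\operatorname{Int}Z$ is compact, and $S\equiv S_k$ on it. We may assume that $C\ne\emptyset$. Let $P$ be the value of $F$ at some point of $C$.

By (4) and compactness of $\Gamma$, the set $C$ has a closed neighborhood $W$ such that
$$P\subset O_{2\delta}(F(y))\ \text{ for } y\in W,\qquad q(p^{-1}(W))\subset O_{2\delta}(P).$$
Put $\Delta=p^{-1}(W)$. Lemma 2.1(b) gives a continuous $s:\Delta\to P$ with $\|s-q\|\le\Phi(2\delta)$. Attach
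$$(\Gamma\times\{0\})\cup(\Delta\times[0,1])$$
to $W\times P$ by identifying $(\gamma,1)$ with $(p(\gamma),s(\gamma))$. The resulting space $\Gamma'$ is compact and metrizable. Define
$$p'(\gamma,t)=p(\gamma),\qquad q'(\gamma,t)=R\bigl(p(\gamma),(1-t)q(\gamma)+ts(\gamma)\bigr),$$
$$p'(y,z)=y,\qquad q'(y,z)=R(y,z),$$
omitting the term $ts(\gamma)$ when $t=0$. All arguments of $R$ lie in $U$, and the formulas respect the identification. So $p'$ and $q'$ are continuous, and $q'$ is a selection of $F\circ p'$.

Over $Z\setminus W$ the fibers of $p'$ are those of $p$. Over $y\in W$ the fiber is the mapping cylinder of $s:p^{-1}(y)\to P$, which is $P$ itself if $y\notin Z$. It deformation retracts onto $P$, and so is acyclic. Thus $p'$ is a Vietoris mapping onto the closed neighborhood $Z\cup W$ of $Y_k$. Since $Y_m=Y$, the proof is complete. $\square$

## 3. Proof of Theorem 1.3

Suppose that $b<a$. Following [15], choose two numbers $d,c$ with $b<d<c<a$, and put
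$$F(y)=\operatorname{Cl}\{x:f(x,y)>c\},\qquad G(x)=\operatorname{Cl}\{y:f(x,y)<d\}.$$
These sets are nonempty. Both mappings are LSC, because $f(x,\cdot)$ is lower semicontinuous and $f(\cdot,y)$ is upper semicontinuous. For the same reason,
$$x\in F(y)\Rightarrow f(x,y)\ge c,\qquad y\in G(x)\Rightarrow f(x,y)\le d.\tag{5}$$

Each value of $F$ or $G$ is the closure of an increasing union of nonempty level sets. By Lemma 2.2, it is acyclic and satisfies the corresponding estimate (1). The same lemma, applied to $X=\bigcup_n\{x:f(x,y_0)\ge-n\}$ for any $y_0\in Y$, shows that $X$ is an acyclic ANR.

Lemma 2.3 gives triples $(\Gamma_1,p_1,q_1)$ for $F$ and $(\Gamma_2,p_2,q_2)$ for $G$. Let
$$\Gamma=\{(\gamma_1,\gamma_2)\in\Gamma_1\times\Gamma_2:\ p_1(\gamma_1)=q_2(\gamma_2)\}.$$
The fibers of the projection $\Gamma\to\Gamma_2$ are fibers of $p_1$. Hence $(\gamma_1,\gamma_2)\mapsto p_2(\gamma_2)$ is a composition of Vietoris mappings. By the Eilenberg–Montgomery theorem, $p_2(\gamma_2)=q_1(\gamma_1)$ at some point of $\Gamma$. Call this common value $x$, and put $y=p_1(\gamma_1)=q_2(\gamma_2)$. Then $x\in F(y)$ and $y\in G(x)$, which contradicts (5). $\square$

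## 4. Proof of Theorem 1.4

Most sublevel sets in the example are triangles with a small notch at one vertex and a long thin crack running from the notch to the opposite side. Divergence of the integral allows the cracks to become arbitrarily thin without becoming short. Their directions sweep out the whole interior of the triangle.

### 4.1. Strips

A *$K$-strip* is a subset of a Euclidean space that has, in suitable orthonormal coordinates, the form
$$P=\{(u,z):u\in C,\ \varphi_1(u)\le z\le\varphi_2(u)\},$$
where $C$ is a nonempty convex compactum and $\varphi_1\le\varphi_2$ are $K$-Lipschitz. Strips are compact and contractible. Paraconvexity of Lipschitz graphs is known [14]; we need the following explicit version.

**Lemma 4.1.** *If $P$ is a $K$-strip, $K>0$, then $\alpha_P\le K/\sqrt{1+K^2}$.*

**Proof.** Let $q=(\bar u,\bar z)=\sum\mu_ip_i$, where the points $p_i\in P$ lie in an open ball of radius $r$. Put $d=\operatorname{dist}(q,P)$. By symmetry we may assume that $\bar z>\varphi_2(\bar u)$.

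We claim that the cone $Q=\{(\bar u+h,z'):z'\ge\bar z+K|h|\}$ is at distance at least $d$ from $P$. Take $(u,z)\in P$ and $(\bar u+h,z')\in Q$. Let $u'\in[\bar u,u]$ be at distance $\max\{0,|u-\bar u|-|h|\}$ from $\bar u$. Then
$$|u'-\bar u|\le|u-\bar u-h|,\qquad \bar z-\varphi_2(u')\le z'-z.$$
If $\varphi_2(u')\le\bar z$, consider the point $(u',\varphi_2(u'))\in P$. Otherwise consider a point $(u'',\bar z)$ of the graph of $\varphi_2$ with $u''\in[\bar u,u']$. In either case its distance from $q$ is at most the distance between the two given points. This proves the claim.

Put $k=(1+K^2)^{-1/2}$. For $s>0$, the ball of radius $ks$ about $q+(0,s)$ lies in $Q$. Hence, by (3),
$$(d+ks)^2\le\sum\mu_i|p_i-q-(0,s)|^2<r^2+s^2.$$
Taking $s=kd/(1-k^2)$ gives $d^2<(1-k^2)r^2$. $\square$

### 4.2. A reduction

It suffices to find an absolute constant $\beta\in(0,1)$ with the following property. Let $\theta:(0,\infty)\to(0,1]$ be continuous and nondecreasing, with
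$$\theta(r)\ge\min\{r,1\},\qquad\int_0^1\frac{dr}{\theta(r)}=\infty.$$
Then there is an example as in Theorem 1.4, with $\operatorname{diam}Y\le2$, in which $\alpha$-paraconvexity of the sublevel sets $P$ is replaced by
$$\alpha_P(r)\le1-\beta\,\theta(r/100)^{1/\kappa},\qquad r>0.\tag{6}$$

Indeed, divergence of the integral in the theorem forces $\alpha(0+)=1$. Choose $r_1$ with $1-\alpha(r_1)<\beta$, and $\delta>0$ with $2\delta/r_1<\inf\alpha$. Put
$$\theta_0(r)=\min\Bigl\{1,\max\bigl\{r,\ \bigl(2(1-\alpha(100\delta r))/\beta\bigr)^\kappa\bigr\}\Bigr\},\qquad\theta(r)=\frac1r\int_r^{2r}\theta_0(t)\,dt.$$
Then $\int_0^1dr/\theta_0=\infty$. For if $\theta_0(r)=r$ for arbitrarily small $r$, each corresponding interval $[r/2,r]$ contributes at least $1/2$. Otherwise $\theta_0$ equals the expression involving $\alpha$ near zero. Since $\theta_0(r)\le\theta(r)\le\theta_0(2r)$, the function $\theta$ is as required.

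Now replace $Y$ by $\delta Y$. For $r\le r_1$, estimate (6) gives
$$\alpha_{\delta P}(r)\le1-\min\{\beta,2(1-\alpha(r))\}<\alpha(r).$$
For $r>r_1$ we have $\alpha_{\delta P}(r)\le2\delta/r<\alpha(r)$.

### 4.3. The function

Fix $\theta$ as above and a large absolute constant $\lambda_0\ge10^4$, to be specified in Section 4.6. For $0<\nu\le1$ and $s\ge0$, define $\Omega(\nu,s)\in(0,\nu]$ by
$$\int_{\Omega(\nu,s)}^\nu\frac{dr}{\theta(r)}=s,$$
and put $\Omega(0,s)=0$. This is where divergence is used. For $\nu>0$,
$$\partial_s\Omega=-\theta(\Omega),\qquad\partial_\nu\Omega=\theta(\Omega)/\theta(\nu)\in[0,1],\qquad s\,\theta(\Omega)\le\nu.$$

For $\lambda\ge\lambda_0$ and $\tau,\xi\in[0,1]$, put
$$\nu=\tau(1-\tau)/\lambda^2,\qquad w(\xi)=\Omega(\nu,\lambda^2\xi)-\Omega(\nu,\lambda^2).$$
The function $w$ is jointly continuous in $(\lambda,\tau,\xi)$ and convex in $\xi$, with $0\le w\le\nu$ and $w(1)=0$. For $0<\tau,\xi<1$ it is positive, and
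$$\lambda^2\theta(w(\xi))\le-w'(\xi)\le\nu/\xi,\qquad|\partial_\tau w|\le\lambda^{-2},\qquad|\partial_\lambda w|\le4\nu/\lambda\le\lambda^{-3}.\tag{7}$$

Let $Y_0=\{(\xi,v):0\le v\le\xi\le1\}$. Denote its sides $v=0$, $v=\xi$ and $\xi=1$ by $I_0$, $I_1$ and $I_2$. For $c\in[0,1]$, put
$$W_c(\xi)=\max\{1-(\lambda+c)\xi,\ (2-c)w(\xi)\},$$
$$P^\pm=\{(\xi,v)\in Y_0:\pm(v-\tau\xi)\ge W_c(\xi)\},\qquad B_c(\lambda,\tau)=I_0\cup P^-\cup P^+.$$
The sets $P^\pm$ are compact and convex. The sets $B_c$ increase with $c$, and $B_c=\bigcap_{c'>c}B_{c'}$ for $c<1$.

For $u=(u_1,u_2)$, put $\rho(u)=\min\{u_2,\,u_1-u_2,\,1-u_1-u_2\}$. Let $T$ be the triangle $\{\rho\ge0\}$, and let
$$X_0=\{(u,z):u\in T,\ 0\le z\le\rho(u)\},\qquad L=\partial T\times\{0\}.$$
Thus $X_0$ is a tetrahedron. For $x=(u,z)\in X_0\setminus L$, set
$$\tau=z/\rho(u),\qquad\lambda=\lambda(u)=\lambda_0+\log(u_1/\rho(u))\ge\lambda_0,$$
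$$f(x,y)=\inf\bigl(\{c\in[0,1):y\in B_c(\lambda,\tau)\}\cup\{1\}\bigr).$$
The sublevel sets for $0\le c<1$ are then exactly the sets $B_c(\lambda,\tau)$.

The points $x_0=(0,0,0)$ and $x_1=(1,0,0)$ divide $L$ into two open arcs $L'$ and $L''$. For $x\in L$, let $f(x,\cdot)$ be $0$ on $B(x)$ and $1$ elsewhere, where
$$B(x_0)=\{(1,0)\},\qquad B(x_1)=I_1,$$
$$B(x)=I_1\cup I_0\ \ (x\in L'),\qquad B(x)=I_1\cup I_2\ \ (x\in L'').$$
The set $L_y=\{x\in L:f(x,y)=1\}$ is as follows.

| Position of $y$ | $L_y$ |
|---|---|
| $y\in\operatorname{Int}Y_0$ | $L$ |
| $y\in I_1$ | $\{x_0\}$ |
| $y=(1,0)$ | $\{x_1\}$ |
| other points of $I_0$ | $\operatorname{Cl}L''$ |
| other points of $I_2$ | $\operatorname{Cl}L'$ |

So each $f(\cdot,y)$ takes the value $1$, while each $f(x,\cdot)$ takes the value $0$. This proves (iii).

### 4.4. The uplevel sets

Fix $y=(\xi,v)$ and $c\in(0,1]$, and let $A=\{x:f(x,y)\ge c\}$. Other levels give $X_0$ or the empty set. A point $x\notin L$ belongs to $A$ exactly when $y\notin B_{c'}(\lambda,\tau)$ for all $c'\in[0,c)$.

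We use one observation. If $\varphi:[\lambda_0,\infty)\to[0,1]$ is $2$-Lipschitz, then $\widehat\varphi(u)=\rho(u)\varphi(\lambda(u))$, extended by zero to $\partial T$, is $7$-Lipschitz on $T$. Indeed, it is continuous on $T$ and locally Lipschitz in the interior, where almost everywhere
$$|\nabla\widehat\varphi|\le|\nabla\rho|+2(\rho/u_1+|\nabla\rho|)\le2+3\sqrt2.$$

*Case 1: $y\in I_0\cup I_2$.* Then $y$ belongs to every $B_{c'}$, so $A=L_y$.

*Case 2: $y\in I_1$ and $\xi>0$.* If $\xi(1-\tau)<(2-c')w(\xi)$, then $\xi<2/\lambda^2$, and so also $\xi(1-\tau)<1-(\lambda+c')\xi$. Hence $A\setminus L$ is described by
$$1-\tau\le1/\xi-\lambda-c.$$
The convex compactum $C=\{u\in T:\rho(u)\ge u_1\exp(\lambda_0+c-1/\xi)\}$ meets $\partial T$ only at the origin, and $L_y=\{x_0\}$. So $A$ is the $7$-strip over $C$ between $\widehat\varphi$ and $\rho$, where $\varphi(\lambda)$ is $1-1/\xi+\lambda+c$ truncated to $[0,1]$.

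*Case 3: $y\in\operatorname{Int}Y_0$.* Put $t=v/\xi\in(0,1)$. If $W_c(\xi)>0$, then $W_{c'}(\xi)>W_c(\xi)$ for all $c'<c$. Also, $W_c(\xi)>0$ when $\tau=t$. Therefore $A\setminus L$ is described by
$$|\tau-t|\le m(\lambda,\tau):=\min\{1,W_c(\xi)/\xi\}.$$
If $\lambda\le1/\xi-2$, then $m=1$. Otherwise $1/\xi\le2\lambda$, and by (7) the partial derivatives of $(2-c)w/\xi$ in $\lambda$ and $\tau$ are at most $4/\lambda$ in absolute value. Thus $m$ is $\frac12$-Lipschitz in $\tau$ and $1$-Lipschitz in $\lambda$.

It follows that $|\tau-t|-m$ increases at rate at least $1/2$ as $\tau$ moves away from $t$. So the solutions $\tau\in[0,1]$ form an interval $[\varphi_1(\lambda),\varphi_2(\lambda)]$ containing $t$, whose endpoints are $2$-Lipschitz in $\lambda$. Since $L_y=L$, the set $A$ is the $7$-strip over $T$ between $\widehat\varphi_1$ and $\widehat\varphi_2$.

Choose $0<\sigma<\min\{1,\varepsilon/7\}$. Let $X$ be the image of $X_0$ under $(u_1,u_2,z)\mapsto(u_1,\sigma u_2,\sigma^2z)$, and transfer $f$ to $X$. The strips above become $7\sigma$-strips, and the two closed arcs of $L$ become graphs of $\sigma$-Lipschitz functions of $u_1$. Lemma 4.1 gives (ii) in $\mathbb R^3$. It also holds in $\mathbb R^3\oplus_\infty C(S^1)$, since a ball of that space which meets $\mathbb R^3$ does so in a Euclidean ball of the same radius.

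### 4.5. The sublevel sets in the Euclidean plane

The sets $Y_0$ and $B(x)$, $x\in L$, are convex or consist of two segments meeting at the angle $\pi/4$. They are contractible, and by Lemma 4.1 their nonconvexity is at most $\cos(\pi/8)<0.95$.

Now let $B=B_c(\lambda,\tau)$ and $W=W_c$. Filling in the crack gives the larger set
$$B^0=I_0\cup\{(\xi,v)\in Y_0:|v-\tau\xi|\ge1-(\lambda+c)\xi\}.$$
In the coordinates $((\xi+v)/\sqrt2,(v-\xi)/\sqrt2)$, this is a $2$-strip. Its lower graph is $I_0\cup I_2$. Its upper graph consists of an initial part of $I_0$, two possibly degenerate segments, and a final part of $I_1$. In the original coordinates the two segments have directions $(1,\lambda+c+\tau)$ and $(-1,\lambda+c-\tau)$. Hence $\alpha_{B^0}<0.9$.

If $\tau\in\{0,1\}$, then $B=B^0$. Otherwise $P^+\cap P^-=\{(1,\tau)\}$, $P^+\cap I_0=\emptyset$, and $P^-\cap I_0$ is a nonempty segment. In both cases $B$ is contractible.

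Let $q=\sum\mu_ip_i$, where the points $p_i\in B$ lie in an open disc of radius $r$. It remains to consider the case
$$\operatorname{dist}(q,B)>0.95r.\tag{8}$$

*Localization near the crack.* Choose $q_0=(\xi_0,v_0)\in B^0$ with $|q-q_0|\le0.9r$. Then $q_0\notin B$, so $0<\tau<1$ and
$$1-(\lambda+c)\xi_0\le|v_0-\tau\xi_0|<W(\xi_0)=(2-c)w(\xi_0)\le2\nu.$$
Hence $\xi_0\ge1/(2\lambda)$. The point $y_0=(\xi_0,\tau\xi_0)$ is therefore at distance at least $\lambda\nu/3$ from the lines $v=0$ and $v=\xi$. In particular, both points $y_0\pm(0,W(\xi_0))$ lie in $B$, and $\operatorname{dist}(q,B)\le0.9r+2w(\xi_0)$. By (8),
$$r<40\,w(\xi_0)\le40\nu.$$

Let $\Delta$ be the closed disc of radius $10r$ about $q_0$. It lies in $D(y_0,402\nu)$, so $0<v<\xi$ and $\xi\ge1/(4\lambda)$ on $\Delta$. By (7), $|w'|\le1/\lambda$ for $\xi\ge1/(4\lambda)$. Since $w(1)=0$, we get $1-\xi_0>\lambda r/40>10r$. Thus $\Delta\subset\operatorname{Int}Y_0$, and on $\Delta$ we have $w\ge r/40-10r/\lambda\ge r/100$.

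Put $\vartheta=\lambda^2\theta(r/100)$. By (7) and the lower bound on $\theta$,
$$\lambda^2r/100\le\vartheta\le1/\lambda,\tag{9}$$
and $W$ decreases at rate at least $\vartheta$ on the $\xi$-projection of $\Delta$.

*Moving along the crack.* All $p_i$ lie within $3r$ of $q_0$, so they belong to $P^+\cup P^-$. Since $q\notin B$, grouping the terms gives $q\in[p^+,p^-]$, where $p^\pm\in P^\pm$ are convex combinations of the $p_i$. We use coordinates in the orthonormal frame
$$e_1=\frac{(1,\tau)}{\sqrt{1+\tau^2}},\qquad e_2=\frac{(-\tau,1)}{\sqrt{1+\tau^2}}.$$
The vector $h=(p^+-p^-)/2=(h_1,h_2)$ satisfies $|h|<r$. Since $W\ge r/100$ on $\Delta$, it also satisfies $h_2\ge r/200$.

For $0\le s\le r$,
$$p^\pm+s(e_1\mp\vartheta e_2/4)\in P^\pm\cap\Delta.\tag{10}$$
Indeed, this displacement increases $\xi$ by at least $s/2$, and so decreases $W$ by at least $\vartheta s/2$. It decreases $\pm(v-\tau\xi)$ by at most $\vartheta s/2$.

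Let $N$ be any norm on the plane that depends only on the absolute values of the two coordinates. Such a norm is nondecreasing in these absolute values. Let $p^0$ be the midpoint of $[p^+,p^-]$. One of $p^\pm$ is at $N$-distance $N(h)-N(q-p^0)$ from $q$. One of the points (10) is at $N$-distance $N(|h_1|-s,\,h_2-\vartheta s/4)$ from $p^0$. Averaging the two resulting bounds for the distance from $q$, we obtain
$$\operatorname{dist}_N(q,B\cap\Delta)\le\tfrac12N(h)+\tfrac12N(|h_1|-s,\ h_2-\vartheta s/4).\tag{11}$$

For the Euclidean norm, take $s=\vartheta r/1600$. Then
$$(|h_1|-s)^2+(h_2-\vartheta s/4)^2\le r^2+2s^2-\vartheta sr/400=r^2-2s^2.$$
Hence
$$\operatorname{dist}(q,B)\le\bigl(1-\tfrac12(\vartheta/1600)^2\bigr)r.$$
As $\vartheta\ge\theta(r/100)$, this proves (6) for $\kappa=1/2$, with $Y=Y_0\subset\mathbb R^2\subset\mathbb R^3$.

### 4.6. The sublevel sets in the Banach space

For $\kappa=1$ we keep the same function and bend the triangle slightly. The unit circle of the induced norm at each point will have flat faces parallel to the ray from the origin, and hence to the crack.

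Let $\eta=10^{-3}$. Let $j$ be the $2\pi$-periodic function equal to $t(\pi-|t|)/2$ on $[-\pi,\pi]$, and put $k(t)=\sin t+\eta j(t)$. For $y=R(\cos\psi,\sin\psi)$, define
$$\iota(y)=\bigl(y,\ R\,k(\,\cdot-\psi)\bigr)\in\mathbb R^3\oplus_\infty C(S^1).$$
Since $j^2+j'^2\le4$, the mapping $\iota$ differs from a linear isometry by a $2\eta$-Lipschitz mapping. Thus $Y=\iota(Y_0)$ is a topological disc of diameter at most $2$. Transfer $f$ to $X\times Y$.

Let $B\subset Y_0$ be any nonempty sublevel set. Let $Q=\sum\mu_i\iota(p_i)$, where $p_i\in B$ and the points $\iota(p_i)$ lie in an open ball of radius $r$ in $E$. Then the $p_i$ lie in an open Euclidean disc of radius $r$. For $q=\sum\mu_ip_i$, inequality (3) gives $\|Q-\iota(q)\|\le2\eta r$. If $\operatorname{dist}(q,B)\le0.95r$, it follows that $\operatorname{dist}(Q,\iota(B))\le0.96r$. So we may assume (8) and use the notation of Section 4.5.

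Let $y_*$ be the point of $[p^+,p^-]$ on the line $v=\tau\xi$. Let $J$ be the first-order affine approximation of $\iota$ at $y_*$. For each $t$, the gradient of $Rk(t-\psi)$ depends only on $\psi$, and is Lipschitz in $\psi$ with an absolute constant. Since $R\ge1/(4\lambda)$ on $\Delta$,
$$\|\iota(y)-J(y)\|\le M\lambda r^2,\qquad y\in\Delta,\tag{12}$$
for an absolute constant $M$.

At $y_*$, the vectors $e_1$ and $e_2$ are the radial and angular directions. The function $k$ is odd and satisfies $k(\pi-t)=k(t)$. On $[0,\pi/2]$ we have $k\ge\sin$ and $k'\ge\cos$. Hence the linear part of $J$ induces the norm
$$N(a_1,a_2)=\max_{0\le t\le\pi/2}\bigl(|a_1|k(t)+|a_2|k'(t)\bigr).$$
On the same interval, $k(t)\le2t$ and $k'(t)\le k'(0)-\eta t$. Therefore
$$N(a_1,a_2)=N(0,a_2)\qquad\text{whenever }|a_1|\le\eta|a_2|/2.\tag{13}$$

Take $s=\eta r/800$ and $\gamma=\eta\vartheta/3200$, so that $\vartheta s/4=\gamma r$. Then
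$$r/400\le h_2-\vartheta s/4\le(1-\gamma)h_2.$$
If $|h_1|\ge s$, then also $0\le|h_1|-s\le(1-\gamma)|h_1|$. If $|h_1|<s$, then (13) applies to the vector $(|h_1|-s,\,h_2-\vartheta s/4)$. In both cases this vector has norm at most $(1-\gamma)N(h)$. By (11),
$$\operatorname{dist}_N(q,B\cap\Delta)\le(1-\gamma/2)N(h).$$

By (12), both points $J(p^\pm)$ lie within $M\lambda r^2$ of the given ball, so $N(h)\le r+M\lambda r^2$. Two more applications of (12), followed by (9), give
$$\operatorname{dist}(Q,\iota(B))\le\Bigl(1-\frac\gamma2\Bigr)r+3M\lambda r^2\le\Bigl(1-\frac{\eta\vartheta}{6400}+\frac{300M\vartheta}{\lambda_0}\Bigr)r.$$
Choose $\lambda_0$ so that $300M/\lambda_0\le\eta/12800$. Then (6) holds for $\kappa=1$ with $\beta=\eta/12800$. This completes the proof of Theorem 1.4. $\square$

**Proof of Corollary 1.5.** Necessity follows from Theorem 1.4 with $\varepsilon=\inf\alpha$. Conversely, if the relevant integral converges, then (2) holds for every $r_0$. For a compact $\alpha$-paraconvex set $P$, take $r_0>\operatorname{diam}P$. By Lemma 2.2(b), $P$ is a retract of $\operatorname{conv}P$, and so is contractible. Thus Theorem 1.3 applies. $\square$

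## 5. Some generalizations

In Theorem 1.4 the uplevel sets are arbitrarily close to being convex. If they are exactly convex, the integral condition on the other side can be dropped.

**Theorem 5.1.** *Let $X$ be a nonempty convex subset of a topological vector space, $Y$ a nonempty compact subset of a Banach space $E$, and $\alpha:(0,\infty)\to(0,1)$ any nonincreasing function. Suppose that the uplevel sets of $f:X\times Y\to\mathbb R$ are convex and closed in $X$, and that its nonempty sublevel sets are $\alpha$-paraconvex. Then $\sup_X\min_Yf=\min_Y\sup_Xf$.*

**Proof.** Suppose that a number $c$ lies strictly between the two sides. By compactness, there are $x_1,\dots,x_n$ for which the nonempty compacta $P_i=\{y:f(x_i,y)\le c\}$ have empty intersection. Hence there is $\delta>0$ with $\max_i\operatorname{dist}(z,P_i)>\delta$ for all $z\in E$. Normalizing the functions $\max\{0,\operatorname{dist}(z,P_i)-\delta\}$ gives a continuous mapping $s$ of $E$ into the standard simplex $\Sigma\subset\mathbb R^n$.

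For $\mu\in\Sigma$, put $x(\mu)=\sum\mu_ix_i$ and $G(\mu)=\operatorname{Cl}\{y:f(x(\mu),y)<c\}$. This mapping is LSC with nonempty values. Apply Lemmas 2.2(a) and 2.1(a), starting from a constant mapping into $Y$ and $r=r_0>\operatorname{diam}Y$. We obtain a continuous $g:\Sigma\to E$ with $\operatorname{dist}(g(\mu),G(\mu))<\delta$.

By Brouwer's theorem, $\mu=s(g(\mu))$ for some $\mu$. Choose $y$ with $f(x(\mu),y)<c$ and $\|y-g(\mu)\|<\delta$. If $\mu_i>0$, then $y\notin P_i$, that is, $f(x_i,y)>c$. Convexity of the uplevel sets gives $f(x(\mu),y)\ge c$, a contradiction. $\square$

As in Sion's theorem, one factor may be noncompact, provided that on that side paraconvexity is assumed at all scales.

**Theorem 5.2.** *Let $X$ be a nonempty compact subset of a Banach space, and $Y$ any nonempty subset of a Banach space $E$. Let $f:X\times Y\to\mathbb R$ satisfy condition (ii) of Theorem 1.3. Suppose that its nonempty sublevel sets are closed in $E$ and $\alpha$-paraconvex, where $\alpha:(0,\infty)\to(0,1)$ is nonincreasing and satisfies (2). Then $\max_X\inf_Yf=\inf_Y\max_Xf$.*

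**Proof.** Suppose that the equality fails, and define $F$ and $G$ as in Section 3. The function $\operatorname{dist}(0,G(x))$ is upper semicontinuous, and hence bounded on $X$. Lemmas 2.2(a) and 2.1(b), with $g=0$ and $r=r_0$ large, give a continuous selection $s:X\to Y$ of $G$.

As in Section 3, $X$ is an acyclic ANR and Lemma 2.3 applies to $F\circ s$. The Eilenberg–Montgomery theorem yields a point $x\in F(s(x))$. Since $s(x)\in G(x)$, this contradicts (5). $\square$
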